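\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\RL}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Ftail}{\overline F}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A characterization of phase-type scale mixture distributions\\
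under a doubling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{phase-type scale mixture} is the distribution of a product $S\cdot Y$ of
independent positive random variables in which $Y$ is of phase type. We ask which
distributions are exactly of this form. We answer the question for \emph{doubling}
distributions, those for which the mass of $(x,2x]$ is at most a constant times the mass
of $(2x,4x]$ for all $x>0$. Such a distribution is a phase-type scale mixture if and only
if it has a positive smooth density with $|x^nf^{(n)}(x)|\le C^n n!\,f(x)$ for some
$C\ge1$ and all $n$ and $x$. One phase-type distribution with $O(C^3)$ phases serves for
all densities with the same $C$. It follows that all Burr, log-logistic and matrix-Pareto
distributions are phase-type scale mixtures, and that the doubling phase-type scale
mixtures are closed under finite mixtures, convolution, nonzero powers and nonempty
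geometric sums. Without doubling, closure under finite mixtures fails. In the doubling
case we also determine when real eigenvalues suffice. Finally, the least number of phases
for the log-logistic distribution with shape $\tau\ge1$ lies between constant multiples
of $\tau^{5/2}$ and $\tau^3$.
\end{abstract}

\section{Introduction}

Let $G$ be a phase-type (PH) distribution and $H$ an arbitrary distribution, both on
$(0,\infty)$. Their Mellin--Stieltjes convolution
\begin{equation}\label{PHSM}
 F(x)=\int_0^\infty G(x/v)\dd H(v),\qquad x>0,
\end{equation}
is called a \emph{phase-type scale mixture} with \emph{scaling distribution} $H$. It is
the law of $X=S\cdot Y$, where $S\sim H$ and $Y\sim G$ are independent. We say that $G$
is a \emph{phase-type factor} of $F$.

These distributions were proposed by \cite{BNS2015} as a way of using matrix methods with
heavy-tailed claims. Their tails and maximum domains of attraction were studied by
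\cite{RX2018} and then by \cite{ABBY2023}. They have been fitted to data \citep{BR2018}
and used to approximate ruin probabilities \citep{PRXY2018}. Other heavy-tailed extensions
of the PH class, such as the matrix-Pareto distributions of \cite{AB2019}, are built from
time changes, and \cite{BY2022} combine the two constructions.

Most of this work either starts from $G$ and $H$ and describes $F$, or starts from a
target distribution and approximates it. Our question is whether the target needs to be
approximated at all: \emph{which distributions have a phase-type factor?} Membership of
the classical PH class is decided by the theorem of \cite{OC1990}; see \cite{Peralta2027}
for a recent constructive proof. We know of no counterpart for scale mixtures. There are
closed forms for particular scaling distributions \citep{ABBY2023}, and by Bernstein's
theorem a density $f$ has an Erlang factor with $n+1$ stages exactly when $x^{-n}f(x)$ is
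completely monotone. Neither decides whether \emph{some} PH factor exists. It is not even
evident that a sum of two independent phase-type scale mixtures has one.

We solve the problem for distributions that are \emph{doubling}, meaning that for some
constant $K$,
\begin{equation}\label{doubling}
 F(2x)-F(x)\le K\,\bigl[F(4x)-F(2x)\bigr],\qquad x>0.
\end{equation}
This includes every distribution with a positive density that is regularly varying, with
nonzero indices, at both $0$ and $\infty$. It excludes tails that decay faster than every
power.

Firstly, we prove that a doubling distribution is a phase-type scale mixture if and only
if it has a positive density $f$ such that $xf'(x)/f(x)$ extends to a bounded holomorphic
function on some sector around the positive axis (Theorem \ref{main}). Equivalently,
$|x^nf^{(n)}(x)|\le C^nn!\,f(x)$ for some $C\ge1$. In contrast with Bernstein's theorem,
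no condition is placed on the signs of the derivatives. The factor can be chosen to depend
on $C$ only, and it has $O(C^3)$ phases. Thus standard loss models such as the Burr and
generalized beta distributions belong to the class exactly. The doubling part of the class
also shares the closure of the PH class under mixtures, convolution and geometric sums
\citep[cf.][]{MO1992}, and it is closed under nonzero real powers as well.

The proof recovers $S$ from $\E S^s=\E X^s/\E Y^s$, in the tradition of \cite{HW1955}.
There are two obstacles. The Mellin transform of an Erlang distribution decays too fast
along vertical lines. The Mellin transform of a more general PH distribution may have
zeros. Such zeros obstruct the converse of Breiman's lemma \citep{JMRS2009}, and
\cite{ABBY2023} used them to disprove a conjecture of \cite{RX2018}. Our main construction
is a PH distribution whose Mellin transform has no zeros in an arbitrarily wide strip and
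decays there at an arbitrarily small exponential rate.

Secondly, we study what the factor must look like. In the doubling case we characterize
the densities for which it can have only real eigenvalues (Theorem \ref{real}). For a Burr
distribution this is possible exactly when the shape parameter $\tau$ is at most $2$. The
same method yields a scale mixture whose tail is asymptotically equal to a given lognormal
tail, a case left unresolved by \cite{RX2018}. We then show that a factor of the
log-logistic distribution needs at least $c\tau^{5/2}$ phases (Theorem \ref{order}),
whereas the variance bound of \cite{AS1987} gives only $c\tau^2$. Our upper bound is of
order $\tau^3$, and we do not determine the exact exponent. Lastly, we show that without
\eqref{doubling} a mixture of two phase-type scale mixtures need not have any phase-type
factor.

Section \ref{sec2} fixes notation and collects elementary estimates. Section \ref{sec3}
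contains the characterization and the closure properties, and Section \ref{sec4} treats
the structure of the factor. We conclude in Section \ref{sec5}. The classical results that
we use are listed in the Appendix.

\section{Preliminaries}\label{sec2}

All distributions are on $(0,\infty)$, so there are no atoms at zero. The letters $K$ and
$c$ denote positive constants that may change from line to line. We write $A\lesssim B$
for $A\le KB$, and $A\asymp B$ when this holds in both directions. For $0<\theta\le\pi/2$
let $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. Powers and logarithms are principal unless
stated otherwise, and the variable of a Mellin transform is written $s=\sigma+\ii t$.

A PH distribution of \emph{order} $p$ is the law of the absorption time of a Markov jump
process with $p$ transient states (phases). If $\bm\beta$ is the initial distribution,
$\Lam$ the sub-intensity matrix and $\bm\lambda$ the vector of exit rates, the density is
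the restriction to $(0,\infty)$ of the entire function
\begin{equation}\label{expansion}
 g(z)=\bm\beta\e^{\Lam z}\bm\lambda=\sum_{j=0}^JP_j(z)\e^{-\lambda_jz}.
\end{equation}
Here the $P_j$ are nonzero polynomials and the $-\lambda_j$ are distinct eigenvalues of
$\Lam$. We call the $\lambda_j$ the \emph{exponents} of $g$. By Theorem \ref{OC}, $g$ is
positive on $(0,\infty)$, and we may take $\lambda_0>0$ and $\Re\lambda_j>\lambda_0$ for
$j\ge1$. If $r\ge0$ is the order of vanishing of $g$ at $0$ and $d=\deg P_0$, it follows
that
\begin{equation}\label{envelope}
 g(x)\asymp x^r(1+x)^{d-r}\e^{-\lambda_0x},\qquad x>0.
\end{equation}

Next we define the functions that appear in the characterization. For $C\ge1$, let $\A_C$
be the set of positive $C^\infty$ functions $f$ on $(0,\infty)$ such that
\begin{equation}\label{AC}
 |x^nf^{(n)}(x)|\le C^n\,n!\,f(x),\qquad x>0,\ n\ge1,
\end{equation}
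and let $\A=\bigcup_C\A_C$.

\begin{Lemma}\label{classA}
For a positive $C^1$ function $f$ on $(0,\infty)$, the following are equivalent.
\begin{enumerate}[(a)]
\item $f\in\A$.
\item $f$ extends holomorphically to a sector, and there are $\delta,K>0$ such that
$|f(z)|\le Kf(x)$ whenever $x>0$ and $|z-x|\le\delta x$.
\item $xf'(x)/f(x)$ extends to a bounded holomorphic function on a sector $\Sigma_\theta$.
\end{enumerate}
Moreover, if $f\in\A_C$, then
\begin{align}
 f(y)&\le\max(x/y,\,y/x)^C f(x), && x,y>0,\label{power}\\
 |f(z)-f(x)|&\le\frac{C\delta}{1-C\delta}\,f(x), && |z-x|\le\delta x,\ \delta<1/C.
 \label{disc}
\end{align}
\end{Lemma}

\begin{proof}
Let $f\in\A_C$. The case $n=1$ of \eqref{AC} gives \eqref{power}. By the Lagrange form of
the remainder, $f$ is real analytic. Its Taylor series at $x$ converges for $|z-x|<x/C$,
and summing the bounds \eqref{AC} gives \eqref{disc}. Two such series agree where their
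discs overlap, since the overlap is convex and meets the real axis. This proves (b). For
$\delta=1/(3C)$, \eqref{disc} gives $|\log(f(z)/f(x))|\le\log2$. Cauchy's estimate then
bounds $zf'(z)/f(z)$ on $|z-x|\le\delta x/2$, uniformly in $x$, which proves (c).
Conversely, (c) implies (b) by integrating $f'/f$, and (b) implies (a) by Cauchy's
estimates.
\end{proof}

\subsection{Phase-type scale mixtures}

The distribution \eqref{PHSM} has the positive density
$f(x)=\int_0^\infty v^{-1}g(x/v)\dd H(v)$. Since $xg(x)$ is bounded, so is $xf(x)$. The
following estimates hold for every scaling distribution.

\begin{Lemma}\label{necessary}
Let $f$ be the density of a phase-type scale mixture.
\begin{enumerate}[(i)]
\item $f(y)\lesssim f(x)$ for $0<x\le y\le2x$.
\item $f$ extends holomorphically to a sector $\Sigma_\theta$, on which
$|f(z)|\lesssim f(|z|/2)$.
\item If all exponents of $g$ are real, then $f$ extends holomorphically to $\Re z>0$, and
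for some $K$,
\begin{equation}\label{halfplane}
 |f(z)|\le K\Bigl(\frac{|z|}{\Re z}\Bigr)^K f(\Re z),\qquad \Re z>0.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
Each inequality is preserved by scaling and mixing, so it suffices to prove it for $g$.
Together with the boundedness of $xg(x)$, the inequalities in (ii) and (iii) bound
$v^{-1}g(z/v)$ uniformly in $v$ and locally uniformly in $z$. This gives the holomorphic
extensions of $f$.

For $g$, part (i) follows from \eqref{envelope}. For $|z|\le1$ we have
$|g(z)|\lesssim|z|^r$, which gives (ii) and (iii) in that range. Now let $|z|\ge1$, and
let $D$ be the largest of $r$ and the degrees of the $P_j$. If $\theta$ is small, then
$\Re(\lambda_jz)\ge\frac34\lambda_0|z|$ on $\Sigma_\theta$ for all $j$, so
$|g(z)|\lesssim|z|^D\e^{-3\lambda_0|z|/4}\lesssim g(|z|/2)$ there. Suppose that the
exponents are real, and put $x=\Re z>0$. If $x\le1$, then
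$|g(z)|\lesssim|z|^D\le(|z|/x)^Dx^r$. If $x\ge1$, then
$|g(z)|\lesssim(|z|/x)^D\sum_jx^{\deg P_j}\e^{-\lambda_jx}$. In both cases
$|g(z)|\lesssim(|z|/x)^Dg(x)$.
\end{proof}

\begin{Remark}\label{RV}
For a phase-type scale mixture, \eqref{doubling} only has to be checked near $0$ and
$\infty$, because $f$ is positive. It holds near $\infty$ if $F$ is in the Fr\'echet
domain of attraction. It holds near $0$ if $F$ is regularly varying at $0$ with a positive
index. It also holds near $0$ if $S$ is bounded away from zero, since then
$f(x)\asymp x^r$ for small $x$. In particular, the mixtures with zeta and discretized
Pareto scaling in \cite{RX2018} are doubling.
\end{Remark}

\section{Characterization of doubling phase-type scale mixtures}\label{sec3}

In Subsection \ref{sub.factor} we construct a sequence of PH variables $Y_m$. In
Subsection \ref{sub.main} we show that every density in $\A$ has the law of $Y_m$ as a
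factor for all large $m$, and we deduce the characterization. Closure properties follow in
Subsection \ref{sub.closure}.

\subsection{A universal phase-type factor}\label{sub.factor}

Complex exponents are produced by cycles in the underlying jump process
\citep[cf.][]{MC1999}. We need the following version of this device.

\begin{Lemma}\label{clock}
Let $m\ge1$ and $k\ge3$ be integers, $\mu>0$ and $\varphi\in\RL$. Let $\Re\kappa>0$ and
$|\Im\kappa|\le\cot(\pi/k)\Re\kappa$. Then the density proportional to
\[
 x^{m-1}\e^{-\mu x}\bigl[1+\Re(\e^{\ii\varphi}\e^{-\kappa x})\bigr]
\]
is PH of order $mk$.
\end{Lemma}

\begin{proof}
The condition on $\kappa$ says that
$\kappa=\nu_+(1-\e^{2\pi\ii/k})+\nu_-(1-\e^{-2\pi\ii/k})$ with $\nu_\pm\ge0$, not both
zero. Let $(W_x)$ be the walk on $\mathbb Z/k\mathbb Z$ that starts at $0$ and jumps by
$\pm1$ at rates $\nu_\pm$. Then $\E\,\e^{2\pi\ii W_x/k}=\e^{-\kappa x}$. Independently,
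run through $m$ exponential stages of rate $\mu$. If the last stage ends at time $x$,
\emph{accept} with probability $\frac12[1+\cos(\varphi+2\pi W_x/k)]$. Given acceptance,
the ending time has the stated density. Acceptance has positive probability from each of
the $mk$ transient states. Conditioning on it (a Doob transform) therefore gives a Markov
jump process on the same states.
\end{proof}

\begin{Proposition}\label{factor}
For every sufficiently large integer $m$ there is a PH variable $Y_m$ of order
$m^3+13m^2$ such that $M(s)=\E Y_m^s$ is holomorphic for $\sigma>-m$ and
\begin{equation}\label{lower}
 |M(\sigma+\ii t)|\ge\tfrac14\,\e^{-2|t|/m},\qquad|\sigma|\le m/4,\ t\in\RL.
\end{equation}
\end{Proposition}

We add a small, rapidly oscillating term to a concentrated Erlang density. The Erlang term
dominates $M$ for small $|t|$ and the oscillating term dominates for large $|t|$. The
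parameters are chosen so that the two terms cannot cancel where they are of comparable
size.

\begin{proof}
Asymptotic notation refers to $m\to\infty$ and is uniform in $s$. Let $\gamma_k$ be the
Erlang density with $k$ stages and mean $1$. Its Mellin transform is
$E_k(s)=\Gamma(k+s)/(\Gamma(k)k^s)$. Put
\[
 n=m^3,\qquad T=m^2,\qquad\theta=\frac5{4m},\qquad
 w=m\e^{\ii(\pi/2-\theta)},\qquad\kappa=m(w-1).
\]
Then $\Re\kappa\sim m/4$ and $\Im\kappa\sim m^2$. Since $13/\pi>4$, Lemma \ref{clock}
applies with $k=13m$. For any $\epsilon>0$ and $\varphi\in\RL$, the function
\[
 g_*(x)=\gamma_n(x)+2\epsilon\,\gamma_m(x)\bigl[1+\Re(\e^{\ii\varphi}\e^{-\kappa x})\bigr]
\]
is thus proportional to the density of a PH variable $Y_m$ of order $m^3+13m^2$. Its
Mellin transform is $M_*=E_n+D+R$, where
\[
 D(s)=\epsilon\,\e^{\ii\varphi}w^{-m-s}E_m(s),\qquad
 R(s)=\epsilon\bigl(2+\e^{-\ii\varphi}\,\overline w^{\,-m-s}\bigr)E_m(s),
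\]
and $M=M_*/M_*(0)$. The ratio $\rho=D/E_n$ is holomorphic and has no zeros for
$\sigma>-m$. We choose $\epsilon$ and $\varphi$ so that $\rho(\ii T)=1$, and let $\ell$ be
the branch of $\log\rho$ with $\ell(\ii T)=0$. With $\psi=\Gamma'/\Gamma$,
\begin{equation}\label{ellprime}
 \ell'(s)=\psi(m+s)-\log(mw)-\psi(n+s)+\log n.
\end{equation}
By conjugation it suffices to consider $|\sigma|\le m/4$ and $t\ge0$.

\smallskip\noindent\emph{Step 1: $|\rho|$ increases with $t$.}
By \eqref{ellprime} and \eqref{digamma}, for $t>0$,
\begin{equation}\label{monotone}
 \partial_t\log|\rho(s)|=-\Im\ell'(s)\ge
 \arctan\frac{m+\sigma-1}{t}+\arctan\frac t{n+\sigma}-\theta.
\end{equation}
For $a,b\ge0$ we have $\arctan a+\arctan b\ge\arctan(2\sqrt{ab})$. The right-hand side of
\eqref{monotone} is therefore at least $(\sqrt3-\frac54+o(1))/m$, which is positive.

\smallskip\noindent\emph{Step 2: $R$ is negligible.}
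We have $|\rho(0)|=\epsilon m^{-m}$. Integrating \eqref{monotone} over $0<t<T$ with
$\sigma=0$ gives
\begin{align*}
 m\log m-\log\epsilon&\ge T\arctan\frac{m-1}T
 +\frac{m-1}2\log\Bigl(1+\frac{T^2}{(m-1)^2}\Bigr)
 +\int_0^T\arctan\frac tn\dd t-\theta T\\
 &=m+m\log m+\frac m2-\frac{5m}4+o(m).
\end{align*}
Hence $\epsilon\le\e^{-m/4+o(m)}$. Since $\psi(x)=\log x+O(1/x)$, we have
$E_n(\sigma)=1+o(1)$ and $\log E_m(\sigma)\le\frac m4(\log\frac43+o(1))\le m/8$. Moreover,
$\partial_t\log|E_k(s)|=-\Im\psi(k+s)$ is increasing in $k$, so
$|E_m(s)|/E_m(\sigma)\le|E_n(s)|/E_n(\sigma)$. As $|\overline w^{\,-m-s}|\le1$ for
$t\ge0$, we obtain
\begin{equation}\label{remainder}
 |R(s)|\le3\epsilon|E_m(s)|=o(1)\,|E_n(s)|,\qquad M_*(0)=1+o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: $E_n$ and $D$ do not cancel.}
Consider the rectangle $s=\ii T+m\zeta$, where $\zeta=\xi+\ii\eta$, $|\xi|\le\frac14$ and
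$|\eta|\le1$. There
\[
 \frac{m+s}{mw}=\e^{\ii\theta}\Bigl(1-\frac{\ii(1+\zeta)}m\Bigr),\qquad
 \frac{n+s}n=1+\frac{\ii}m+O(m^{-2}).
\]
Using $\psi(z)=\log z+O(1/|z|)$ in \eqref{ellprime}, we get
$m\ell'(s)=-\ii(\frac34+\zeta)+O(1/m)$. Therefore
\[
 \ell(s)=-\ii\Bigl(\frac{3\zeta}4+\frac{\zeta^2}2\Bigr)+o(1)
 =\eta\Bigl(\frac34+\xi\Bigr)-\ii\Bigl(\frac{3\xi}4+\frac{\xi^2-\eta^2}2\Bigr)+o(1).
\]
So $|\Im\ell|<\pi/2$, and hence $\Re\rho>0$, on the rectangle. Since $\e^{1/2}>3/2$, we
have $|\rho|\le2/3$ on its lower side and $|\rho|\ge3/2$ on its upper side. By Step 1
these two inequalities persist below and above the rectangle, respectively. In all three
regions $|1+\rho|\ge\frac13\max(1,|\rho|)$. With \eqref{remainder} this gives
\begin{equation}\label{nocancel}
 |M(s)|\ge\bigl(\tfrac13-o(1)\bigr)\max\bigl(|E_n(s)|,|D(s)|\bigr).
\end{equation}

\smallskip\noindent\emph{Step 4: the rate of decay.}
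For $t\le T+m$, \eqref{digamma} gives $\partial_t\log|E_n|\ge-t/(n+\sigma-1)\ge-2/m$. At
$t=T+m$ we have $|D|\ge|E_n|$ by Step 3. For all $t\ge0$,
\[
 \partial_t\log|D|=\pi/2-\theta-\Im\psi(m+s)\ge-\theta\ge-2/m.
\]
The maximum in \eqref{nocancel} is thus at least $E_n(\sigma)\e^{-2t/m}$, and
\eqref{lower} follows.
\end{proof}

\subsection{The characterization}\label{sub.main}

\begin{theorem}\label{main}
For a distribution $F$ on $(0,\infty)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $F$ is a phase-type scale mixture and is doubling.
\item $F$ has a density $f\in\A$.
\end{enumerate}
Moreover, there is an absolute constant $B$ with the following property. If $F$ has a
density $f\in\A_C$ and $m\ge BC$ is an integer, then $F$ is the distribution of
$S\cdot Y_m$, where $S$ is independent of $Y_m$ and has a density $h$ with
$\frac12f\le h\le\frac32f$. In particular, all densities in $\A_C$ have a common
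phase-type factor of order $O(C^3)$.
\end{theorem}

\begin{proof}
Assume (i), and put $\Delta(x)=F(2x)-F(x)$. Lemma \ref{necessary}(i) gives
$xf(2x)\lesssim\Delta(x)\lesssim xf(x)$. Applying \eqref{doubling} twice,
\[
 xf(x)\lesssim\Delta(x/2)\lesssim\Delta(2x)\lesssim xf(2x).
\]
Together with Lemma \ref{necessary}(i), this shows that $f(y)\asymp f(x)$ when $y/x$ stays
in a compact subset of $(0,\infty)$. Lemma \ref{necessary}(ii) now yields condition (b) of
Lemma \ref{classA}, so $f\in\A$.

Conversely, let $f\in\A_C$. Then $F$ is doubling by \eqref{power}. Put $a=2C$, and let
$m\ge6a$ be large enough for Proposition \ref{factor}. In the rest of the proof all
constants are absolute.

On the disc $|s|\le m/4$, \eqref{lower} gives $|1/M-1|\le4\e^{1/2}+1<8$, and $M(0)=1$. We
apply the Schwarz lemma on this disc and use \eqref{lower} directly outside it. This gives
\[
 \Bigl|\frac1{M(s)}-1\Bigr|\le\frac{32|s|}m\,\e^{2|t|/m},\qquad|\sigma|\le m/4.
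\]
The strip $|\sigma|\le3a/2$ lies inside this one, and on it
$|\cos(s/a)|\ge\cos(3/2)\cosh(t/a)>0$. Hence
\[
 Q(s)=\frac{1/M(s)-1}{\cos(s/a)}
\]
is holomorphic on a neighborhood of that strip. As $2/m\le1/(3a)$, it satisfies
$|Q(s)|\lesssim(|s|/m)\e^{-2|t|/(3a)}$ there. Define the real function
$q(y)=(2\pi)^{-1}\int_\RL\e^{-\ii ty}Q(\ii t)\dd t$. Moving the line of integration to
$\sigma=\pm3a/2$ gives $|q(y)|\lesssim(a^2/m)\e^{-3a|y|/2}$. Consequently
\begin{equation}\label{kernel}
 \int_\RL|q(y)|\e^{a|y|}\dd y\lesssim\frac am,\qquad
 \widehat q(t):=\int_\RL\e^{\ii ty}q(y)\dd y=Q(\ii t).
\end{equation}

Let $u(y)=\e^yf(\e^y)$ be the density of $\log X$, where $X\sim F$. By \eqref{power} and
\eqref{disc}, $u$ is holomorphic on a neighborhood of $|\Im y|\le1/a$, and for real $y$
and $y'$,
\begin{equation}\label{ubounds}
 u(y-y')\le\e^{a|y'|}u(y),\qquad|u(y+\ii b)|\le2u(y)\quad(-1/a\le b\le1/a).
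\end{equation}
The first inequality and the integrability of $u$ imply $u(y)\to0$ as $y\to\pm\infty$. By
Cauchy's theorem, $u(\cdot+\ii b)$ then has Fourier transform $\e^{tb}\widehat u(t)$. So
the real function $u_1(y)=\frac12[u(y+\ii/a)+u(y-\ii/a)]$ has Fourier transform
$\cosh(t/a)\widehat u(t)$. Let
\[
 u_2=u+q*u_1.
\]
By \eqref{kernel} and \eqref{ubounds}, $|u_2-u|\lesssim(a/m)u$. If $B$ is large enough and
$m\ge BC$, then $\frac12u\le u_2\le\frac32u$. Furthermore,
\[
 \widehat u_2(t)=\bigl[1+Q(\ii t)\cosh(t/a)\bigr]\widehat u(t)
 =\frac{\widehat u(t)}{M(\ii t)}.
\]
Taking $t=0$ shows that $u_2$ is a probability density. Let $\log S$ have this density and
be independent of $Y_m$. Then $\E(SY_m)^{\ii t}=\widehat u(t)=\E X^{\ii t}$ for all $t$,
so $SY_m\sim F$.
\end{proof}

By Remark \ref{RV}, a distribution that is regularly varying at $0$ and at $\infty$, with
nonzero indices, is therefore a phase-type scale mixture if and only if it has a density
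in $\A$. Condition (c) of Lemma \ref{classA} is usually the easiest one to check.

\begin{Example}[Generalized beta distributions]\label{GB2}
For $\tau,a,b>0$ let
\[
 f(x)\propto x^{\tau a-1}(1+x^\tau)^{-a-b}.
\]
Up to scale, this family contains the Burr ($a=1$), Dagum ($b=1$), log-logistic
($a=b=1$), Fisher and folded Student distributions. We have
\[
 \frac{zf'(z)}{f(z)}=\tau a-1-\tau(a+b)\frac{z^\tau}{1+z^\tau},
\]
and $|z^\tau/(1+z^\tau)|\le1$ when $\tau|\arg z|\le\pi/2$. So every member is a phase-type
scale mixture. For the log-logistic distribution with $\tau\ge1$, the function above is
bounded by $3\tau$ on that sector. Hence $|f(z)|\le\e^3f(x)$ for $|z-x|\le x/(2\tau)$, and
$f\in\A_C$ with $C=2\e^3\tau$.
\end{Example}

\begin{Example}[Analyticity is not enough]
The density proportional to $(2+\sin x)(1+x)^{-3}$ is holomorphic for $\Re z>0$, and its
distribution is doubling and has a regularly varying tail. It has no phase-type factor,
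because $xf'(x)/f(x)$ is unbounded.
\end{Example}

\begin{Remark}[Discrete scaling]
The scaling distribution in Theorem \ref{main} is continuous. If $S'$ is obtained by
rounding $S$ up to the geometric progression $\{\e^{j\delta}:j\in\mathbb Z\}$, then
\eqref{power} gives
\[
 \Ftail(x)\le\Prob(S'Y_m>x)\le\Ftail(\e^{-\delta}x)\le\e^{C\delta}\Ftail(x),\qquad x>0,
\]
where $\Ftail=1-F$. So for a target with a density in $\A$, the relative error tends to
zero uniformly as the progression is refined, with the number of phases held fixed. There
is no analogue here of the Erlangization error in \cite{PRXY2018}.
\end{Remark}

\subsection{Closure properties}\label{sub.closure}

\begin{Corollary}\label{closure}
The class of doubling phase-type scale mixtures is closed under the following operations.
\begin{enumerate}[(i)]
\item Finite mixtures, and sums, minima and maxima of finitely many independent variables.
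\item Multiplication by any independent positive variable, and $X\mapsto X^b$ for real
$b\ne0$.
\item Passage to the excess distribution over a threshold $x_0>0$ and, if the mean is
finite, to the integrated tail distribution.
\item Random sums $X_1+\dots+X_N$ of independent copies, where $N\ge1$ is independent of
the summands, $\Prob(N=1)>0$ and $\E b^N<\infty$ for some $b>1$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Condition (b) of Lemma \ref{classA} is preserved by sums and products. It is also
preserved, with the same constants, when $f(z)$ is replaced by $f(vz)$ with $v>0$. It is
therefore inherited by
\begin{gather*}
 F(z)=z\int_0^1f(vz)\dd v,\qquad\Ftail(z)=z\int_1^\infty f(vz)\dd v,\\
 (f_1*f_2)(z)=z\int_0^1f_1(vz)f_2((1-v)z)\dd v,
\end{gather*}
and by every scale mixture of $f$. The densities of a minimum and a maximum are
$f_1\Ftail_2+f_2\Ftail_1$ and $f_1F_2+f_2F_1$. If $\chi(z)=zf'(z)/f(z)$, the corresponding
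functions for $X^b$ and for the excess over $x_0$ are
\[
 \frac{1+\chi(z^{1/b})}b-1\qquad\text{and}\qquad\frac z{x_0+z}\,\chi(x_0+z).
\]
Both are bounded and holomorphic on a sector. This proves (i)--(iii).

For (iv), let $f\in\A_C$. If $n$ positive numbers add up to $x$, one of them lies in
$[x/n,x]$. Hence \eqref{power} gives $f^{*n}(x)\le n^{C+1}f(x)$. Write $f^{*n}(z)$ as
$z^{n-1}$ times the integral of $\prod_jf(v_jz)$ over the unit simplex. By \eqref{disc},
\[
 |f^{*n}(z)|\le\Bigl(\frac{1+\delta}{1-C\delta}\Bigr)^nn^{C+1}f(x),
 \qquad|z-x|\le\delta x.
\]
Choose $\delta$ so small that the fraction is less than $b$. Then the density
$f_N=\sum_n\Prob(N=n)f^{*n}$ is holomorphic on a sector, and
$|f_N(z)|\lesssim f(x)\le f_N(x)/\Prob(N=1)$ for $|z-x|\le\delta x$.
\end{proof}

\begin{Example}[Ruin probabilities]
Consider a Cram\'er--Lundberg process with positive safety loading whose claims have a
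finite mean and a density in $\A$. By the Pollaczek--Khinchine formula and parts (iii) and
(iv), the ruin probability with initial reserve $x$ is a constant multiple of
$\Prob(S\cdot Y>x)$, for some scaling variable $S$ and some PH variable $Y$ with finitely
many phases. This parallels the classical fact that PH claims lead to a PH ruin function.
\end{Example}

\section{Structure of the phase-type factor}\label{sec4}

The variable $Y_m$ has complex exponents and many phases. We now examine how far these two
features are forced, and then what can go wrong without the doubling condition.

\subsection{Real eigenvalues}

Several results in \cite{RX2018} assume that $\Lam$ has only real eigenvalues. To see what
this assumption excludes, we use a saddle-point argument in the spirit of the Post--Widder
inversion formula. The lemma does not require doubling.

\begin{Lemma}\label{saddle}
Let $f$ be a positive density that is bounded on $[1,\infty)$ and extends holomorphically
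to $\Re z>0$. Suppose that there are a constant $K$ and a continuous function
$\alpha:[0,\infty)\to[0,\infty)$, with $\alpha(x)=o(x)$ as $x\to\infty$, such that
\begin{equation}\label{localpower}
 \Bigl|(1+\ii y)^{\alpha(x)}\frac{f(x+\ii xy)}{f(x)}-1\Bigr|\le K|y|(1+y^2)^K,
 \qquad x>0,\ y\in\RL.
\end{equation}
Then $f$ has an Erlang factor.
\end{Lemma}

\begin{proof}
By \eqref{localpower}, $|f(z)|\lesssim(|z|/\Re z)^{2K+1}f(\Re z)$. So for an integer
$n\ge2K+3$, Theorem \ref{inversion} applies to $z^{-n}f(z)$. It gives
\[
 f(x)=\int_0^\infty x^n\e^{-vx}h_n(v)\dd v,\qquad
 h_n(v)=\frac1{2\pi\ii}\int_{\Re z=x_1}\e^{vz}z^{-n}f(z)\dd z,
\]
where $h_n$ is real and $x_1>0$ is arbitrary. Given $v>0$, the intermediate value theorem
provides $x_1$ with $vx_1=n+\alpha(x_1)$. Call this number $\nu$, and substitute
$z=x_1(1+\ii y)$. Then $h_n(v)$ is a positive multiple of
\[
 \int_\RL\e^{\ii\nu y}(1+\ii y)^{-\nu}\bigl[1+\omega(y)\bigr]\dd y,
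 \qquad|\omega(y)|\le K|y|(1+y^2)^K.
\]
By Fourier inversion for the gamma density, the term $1$ contributes
$2\pi\nu^{\nu-1}\e^{-\nu}/\Gamma(\nu)$, which is asymptotic to $\sqrt{2\pi/\nu}$. The term
$\omega$ contributes at most $K/(\nu/2-K-1)$ in modulus. Since $\nu\ge n$, for large $n$
we have $h_n(v)>0$ for all $v>0$. So $f$ is a mixture of Erlang densities with $n+1$
stages, and the mixing measure has total mass $1$ by Tonelli's theorem.
\end{proof}

\begin{theorem}\label{real}
For a doubling phase-type scale mixture $F$ with density $f\in\A$, the following are
equivalent.
\begin{enumerate}[(i)]
\item $F$ has a phase-type factor whose sub-intensity matrix has only real eigenvalues.
\item $F$ has an Erlang factor.
\item $f$ extends holomorphically to $\Re z>0$ and satisfies \eqref{halfplane} for some
$K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Lemma \ref{necessary}. Assume (iii),
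and let $f\in\A_C$. Then \eqref{localpower} holds with $\alpha=0$: use \eqref{disc} for
$|y|\le1/(2C)$ and \eqref{halfplane} for the other $y$. Since $xf(x)$ is bounded, Lemma
\ref{saddle} gives (ii).
\end{proof}

\begin{Example}[Generalized beta distributions, continued]
The density of Example \ref{GB2} has a factor with only real eigenvalues if and only if
$\tau\le2$.
\end{Example}

\begin{proof}
If $\tau>2$, then $f$ is unbounded near the point $\e^{\ii\pi/\tau}$ of the open right
half-plane. If $\tau\le2$ and $\Re z>0$, put $\zeta=z^{\tau/2}$. Then
\[
 |1+z^\tau|\ge|\zeta|\Re(\zeta+1/\zeta)=(1+|z|^\tau)\cos(\arg\zeta)
 \ge(1+|z|^\tau)\frac{\Re z}{|z|}.
\]
So $|f(z)|\le(|z|/\Re z)^{a+b}f(|z|)$, and \eqref{power} gives \eqref{halfplane}.
\end{proof}

The threshold $\tau=2$ is already known for the complete monotonicity of the functions
$x^{-\alpha}(1+x^\tau)^{-1}$ \citep{BMP2008}. Theorem \ref{main} shows that beyond this
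threshold a PH factor still exists. Every such factor has nonreal exponents.

\begin{Example}[Matrix-Pareto distributions]
If $Z$ has any PH distribution, then $\e^Z-1$ has a density in $\A$ and an Erlang factor.
So the matrix-Pareto distributions of \cite{AB2019} are phase-type scale mixtures.
\end{Example}

\begin{proof}
Let $g$ be the density of $Z$, so that $f(z)=g(\log(1+z))/(1+z)$. For $\Re z>0$ we have
$|1+z|\asymp1+|z|$, $|\log(1+z)|\le|z|$ and $|\log(1+z)-\log(1+|z|)|\le2$. We use the
second estimate for $|z|\le1$ and the third for $|z|\ge1$. Then \eqref{expansion} and
\eqref{envelope} give $|f(z)|\lesssim f(|z|)$. Also $f(x)\asymp x^r$ near $0$ and
$f(x)\asymp x^{-\lambda_0-1}(\log x)^d$ near $\infty$. Hence $f\in\A$ by Lemma
\ref{classA}(b), and \eqref{halfplane} follows from \eqref{power}.
\end{proof}

Lemma \ref{saddle} also reaches some tails in the Gumbel domain of attraction.

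\begin{Example}[Lognormal tails]
For every lognormal variable $Z$ there is a distribution $F$ with an Erlang factor such
that $\Ftail(x)\sim\Prob(Z>x)$ as $x\to\infty$.
\end{Example}

\begin{proof}
By scaling, assume that $\log Z$ has mean $0$ and variance $\sigma^2$. Let $f$ be the
density of $Z-1$ given $Z>1$, that is,
$f(x)\propto(1+x)^{-1}\exp\{-\log^2(1+x)/(2\sigma^2)\}$. Put
$\alpha(x)=\sigma^{-2}\log(1+x)$, $b=x/(1+x)$ and $\zeta=\log(1+\ii by)$. Then
\[
 (1+\ii y)^{\alpha(x)}\frac{f(x+\ii xy)}{f(x)}
 =\exp\Bigl\{\alpha(x)\int_b^1\frac{\ii y}{1+\ii vy}\dd v
 -\frac{\zeta^2}{2\sigma^2}-\zeta\Bigr\}.
\]
The integral has modulus at most $\min\{|y|/(1+x),\log(1+1/x)\}$. Since
$\log(1+x)\le\sqrt x$, the first term in the exponent has modulus at most
$\sigma^{-2}\min(|y|,1)$. Also $|\zeta|\le|y|$, $\Re\zeta\ge0$ and $|\Im\zeta|\le\pi/2$.
So, uniformly in $x$, the exponent is $O(|y|)$ for $|y|\le1$, and its real part is bounded
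above for all $y$. Thus \eqref{localpower} holds, and $f$ has an Erlang factor with some
scaling distribution $H$. The tail of $f$ is $2\Prob(Z>x+1)\sim2\Prob(Z>x)$. Replacing $H$
by the average of $H$ and a point mass at $1$ gives the required $F$.
\end{proof}

\subsection{The number of phases}

Let $X$ be log-logistic with shape $\tau\ge1$, so that $\Prob(X>x)=1/(1+x^\tau)$ and
\begin{equation}\label{LL}
 \E X^s=\frac{\pi s/\tau}{\sin(\pi s/\tau)},\qquad|\sigma|<\tau.
\end{equation}
Let $p(\tau)$ be the least order of a phase-type factor of its distribution. The squared
coefficient of variation of a factor is at most that of $X$, which is asymptotic to
$\pi^2/(3\tau^2)$. For a PH distribution of order $p$ it is at least $1/p$ \citep{AS1987}.
This gives $p(\tau)\gtrsim\tau^2$, but the true order is larger.

To prove this we decompose a PH distribution according to its loop-erased path. The
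determinant formula involved is classical \citep[cf.][]{Marchal2000}.

\begin{Lemma}\label{loops}
A PH distribution of order $p$ is a finite mixture of distributions with Laplace
transforms of the form
\begin{equation}\label{Levy}
 \phi_\gamma(z)=\exp\Bigl\{-\int_0^\infty(1-\e^{-zx})\frac{w_\gamma(x)}x\dd x\Bigr\},
 \qquad0\le w_\gamma\le p.
\end{equation}
\end{Lemma}

\begin{proof}
For a path $\gamma=(\gamma_0,\dots,\gamma_k)$ of distinct states, let $\Lam_\gamma$ be
$\Lam$ with the rows and columns of these states deleted. Expanding the cofactors in
Cramer's rule gives
\[
 \bigl[(z\mathbf I-\Lam)^{-1}\bigr]_{ij}=\sum_{\gamma:\,\gamma_0=i,\ \gamma_k=j}
 \Lambda_{\gamma_0\gamma_1}\cdots\Lambda_{\gamma_{k-1}\gamma_k}\,
 \frac{\det(z\mathbf I-\Lam_\gamma)}{\det(z\mathbf I-\Lam)},
\]
where $k=0$ is allowed and empty products and determinants equal $1$. So the Laplace
transform $\bm\beta(z\mathbf I-\Lam)^{-1}\bm\lambda$ is a nonnegative combination of these
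ratios of determinants. The eigenvalues of $\Lam$ and $\Lam_\gamma$ have negative real
parts, so each ratio is positive at $z=0$. Apply the identity
$\log(1+z/\mu)=\int_0^\infty(1-\e^{-zx})\e^{-\mu x}x^{-1}\dd x$ to each eigenvalue $-\mu$.
It shows that the ratio, divided by its value at $0$, has the form \eqref{Levy} with
$w_\gamma(x)=\tr\e^{\Lam x}-\tr\e^{\Lam_\gamma x}$. The diagonal entries of $\e^{\Lam x}$
are probabilities, and killing the process on $\gamma$ can only decrease them. Hence
$0\le w_\gamma\le p$, and $\phi_\gamma$ is the Laplace transform of an infinitely
divisible distribution.
\end{proof}

\begin{theorem}\label{order}
There are absolute constants $c,K>0$ such that $c\,\tau^{5/2}\le p(\tau)\le K\tau^3$ for
all $\tau\ge1$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main} and Example \ref{GB2}. For the lower bound
we may assume that $\tau$ is large. Let $X=S\cdot Y$, where $Y$ is PH of order $p$ with
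Laplace transform $\phi$. Put
\[
 N=\tau/2,\qquad L=\sqrt N,\qquad\sigma=N/2,\qquad t=N^{3/2}/80,\qquad s=\sigma+\ii t.
\]
We estimate $|\E Y^{-s}|$ from below and from above.

By \eqref{LL} and independence, $S$ and $Y$ have finite moments of all orders in
$(-\tau,\tau)$. Rescale them so that $\E\log Y=0$. Then $\E\log S=0$ too. For real
$|b|\le N$, Jensen's inequality gives $\E S^b\ge1$ and $\E Y^b\ge1$, while their product
is $\E X^b\le\pi/2$. So both are at most $2$. Since $\pi t/\tau<L/50$, \eqref{LL} yields
\begin{equation}\label{frombelow}
 |\E Y^{-s}|\ge\tfrac12|\E X^{-s}|\ge\frac{\pi|s|}{2\tau}\,\e^{-\pi t/\tau}\ge\e^{-L/50}.
\end{equation}

Put $z=s/\sigma$, so that $\Re z=1$. By Fubini's theorem,
$\Gamma(s)z^{-s}\,\E Y^{-s}=\int_0^\infty v^{s-1}\phi(vz)\dd v$. Stirling's formula gives
$|z^s|\Gamma(\sigma)/|\Gamma(s)|\sim|z|^{1/2}$, and $|z|\sim\sqrt N/40$. Hence
\begin{equation}\label{fromabove}
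 |\E Y^{-s}|\le N^{1/4}\,\mathcal I,\qquad
 \mathcal I=\frac1{\Gamma(\sigma)}\int_0^\infty v^{\sigma-1}|\phi(vz)|\dd v.
\end{equation}
Write $\phi=\sum_\gamma\pi_\gamma\phi_\gamma$ as in Lemma \ref{loops}, with all
$\pi_\gamma>0$, and let $Y_\gamma$ have Laplace transform $\phi_\gamma$. Call $\gamma$
\emph{good} if $\E Y_\gamma^N+\E Y_\gamma^{-N}\le\e^L$. We bound $\mathcal I$ in three
parts.

\smallskip\noindent\emph{The range $v\notin[\sigma/2,2\sigma]$.}
Let $W$ be a gamma variable with shape $\sigma$ and mean $1$, independent of $Y$. Since
$|\phi(vz)|\le\phi(v)$, this range contributes at most
$\E[Y^{-\sigma};\,W/Y\notin[\frac12,2]]$. On this event, $W$ or $Y$ lies outside
$[2^{-1/2},2^{1/2}]$. That has exponentially small probability in $N$, by Chernoff's bound
for $W$ and by $\E Y^{\pm N}\le2$. By the Cauchy--Schwarz inequality the contribution is
at most $\e^{-cN}$.

\smallskip\noindent\emph{Paths that are not good.}
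By Markov's inequality their total weight is at most $4\e^{-L}$. They contribute at most
the sum of $\pi_\gamma\E Y_\gamma^{-\sigma}$ over these paths. By the Cauchy--Schwarz
inequality this is at most $(4\e^{-L}\,\E Y^{-N})^{1/2}\le3\e^{-L/2}$.

\smallskip\noindent\emph{Good paths and $v\in[\sigma/2,2\sigma]$.}
For a good path,
\[
 \int_0^\infty w_\gamma(x)\dd x=\E Y_\gamma\le\e^{L/N}\le1+\frac{2L}N.
\]
The inequality $\e^{-Ny}\le\e^{-N}y^{-N}$ gives $\phi_\gamma(N)\le\e^{L-N}$, that is,
\[
 \int_0^\infty\frac{1-\e^{-Nx}}{Nx}\,w_\gamma(x)\dd x\ge1-\frac LN.
\]
In particular $\int w_\gamma\ge1-L/N$. Subtracting the two displays, we get
$\int\chi(Nx)w_\gamma(x)\dd x\le3L/N$, where $\chi(y)=1-(1-\e^{-y})/y$. The function
$\chi$ is increasing, and $\chi(y)\ge y/3$ on $(0,1]$. Put $x_0=40L/N^2=1/(2t)$, and note
that $Nx_0\le1$ for large $N$. It follows that $\int_{x_0}^\infty w_\gamma\le9/40$, and so
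$\int_0^{x_0}w_\gamma\ge1/2$. Because $w_\gamma\le p$, this forces
\[
 \int_0^{x_0}x\,w_\gamma(x)\dd x\ge\int_0^{1/(2p)}px\dd x=\frac1{8p}.
\]
Now $vz=v+\ii y$ with $v\le N$ and $t/2\le y\le2t$. For $x\le x_0$ we have $vx\le1$ and
$yx\le1$, hence $\e^{-vx}(1-\cos yx)\ge y^2x^2/(3\e)$. Therefore
\[
 \frac{|\phi_\gamma(v+\ii y)|}{\phi_\gamma(v)}
 =\exp\Bigl\{-\int_0^\infty\e^{-vx}(1-\cos yx)\frac{w_\gamma(x)}x\dd x\Bigr\}
 \le\e^{-t^2/(300p)}.
\]
This part thus contributes at most $\e^{-t^2/(300p)}\,\E Y^{-\sigma}\le2\e^{-t^2/(300p)}$.

\smallskip
Combining the three parts with \eqref{frombelow} and \eqref{fromabove},
\[
 \e^{-L/50}\le N^{1/4}\bigl(\e^{-cN}+3\e^{-L/2}+2\e^{-t^2/(300p)}\bigr).
\]
For large $N$ this is possible only if $t^2/(300p)\le L$. Hence
$p\ge t^2/(300L)\asymp\tau^{5/2}$.
\end{proof}

\subsection{Distributions that are not doubling}

Without doubling, membership of $\A$ is no longer necessary, as the exponential density
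shows. Corollary \ref{closure} fails as well. The reason is that when all positive moments
are finite, every zero of $\E Y^s$ in the right half-plane is also a zero of $\E X^s$.

\begin{Example}[A mixture with no phase-type factor]\label{counter}
Let $f_1(x)\propto\e^{-x}(1+\e^{-x}\cos x)$, which is a PH density by Lemma \ref{clock}
with $k=4$. Let $f_2$ be the density of the product of two independent standard
exponential variables. Both are phase-type scale mixtures, but $f=\frac12(f_1+f_2)$ is
not.
\end{Example}

\begin{proof}
If $X$ has density $f$, then $\E X^s=\frac12\Gamma(1+s)[\Gamma(1+s)+P(s)]$, where $P$ is a
linear combination of $1$ and $(2\pm\ii)^{-s}$. Fix $\theta<\pi/2$. By Stirling's formula,
$|\Gamma(1+s)|$ grows faster than any exponential of $|s|$ in $\Sigma_\theta$. So $\E X^s$
has only finitely many zeros in $\Sigma_\theta$.

Suppose that $X=S\cdot Y$, where $Y$ has density \eqref{expansion}. Then
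\[
 \E Y^s=\Gamma(1+s)\sum_jQ_j(s)\e^{-s\log\lambda_j}
\]
with nonzero polynomials $Q_j$. Suppose that some exponent is not real. The points
$-\log\lambda_j$ then include a nonreal conjugate pair and the real point
$-\log\lambda_0$, which lies strictly to their right. Their convex hull is a polygon with
nonempty interior, so one of its sides has an outer normal with positive real part. By
Theorem \ref{Polya}, $\E Y^s$ has infinitely many zeros in some $\Sigma_\theta$ with
$\theta<\pi/2$. All positive moments of $X$, and hence of $S$, are finite. So these are
zeros of $\E X^s=\E S^s\,\E Y^s$, a contradiction.

All exponents are therefore real. By Lemma \ref{necessary}(iii), both $f$ and $f_2$ are
bounded on the ray $z=(1+3\ii)v$, $v\ge1$. So is $f_1=2f-f_2$. But on this ray the term
$\e^{-(2+\ii)z}$ of $f_1$ has modulus $\e^v$, while its other two terms tend to zero.
\end{proof}

\section{Conclusion}\label{sec5}

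Among doubling distributions, the phase-type scale mixtures are exactly those whose
densities satisfy \eqref{AC} for some $C$. This part of the class contains many of the
usual power-tailed models, and it is stable under the operations that lead from a claim
distribution to a ruin probability. Complex eigenvalues are necessary for some of these
models, and an exact factor can require far more phases than its variance suggests.

Three questions remain open. The first is the exact order of $p(\tau)$, which we have only
placed between $\tau^{5/2}$ and $\tau^3$. The second is a characterization without
\eqref{doubling}. Example \ref{counter} shows that it cannot be given by a condition that
is preserved under mixing. The third is to characterize the distributions that can be
represented exactly with a discrete scaling distribution.

\section{Appendix}

Here we state the classical results used above. Only the necessity part of the first one
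is needed.

\begin{theorem}[\cite{OC1990}]\label{OC}
A distribution on $(0,\infty)$ is of phase type if and only if it has a continuous density
that is positive on $(0,\infty)$ and its Laplace transform is rational with a unique pole
of maximal real part.
\end{theorem}

\begin{theorem}[P\'olya and Schwengeler; see \cite{Langer1931}]\label{Polya}
Let $\omega_0,\dots,\omega_J$ be distinct complex numbers, with $J\ge1$, and let
$Q_0,\dots,Q_J$ be nonzero polynomials. Consider any side of the convex hull of
$\overline\omega_0,\dots,\overline\omega_J$. Then $\sum_jQ_j(s)\e^{\omega_js}$ has
infinitely many zeros in every open sector with vertex $0$ that contains the direction of
the outer normal to that side.
\end{theorem}

\begin{theorem}[Complex inversion of the Laplace transform]\label{inversion}
Let $\Phi$ be holomorphic for $\Re z>0$, with $\Phi(z)=O(|z|^{-2})$ on every half-plane
$\Re z\ge x>0$. Then $h(v)=(2\pi\ii)^{-1}\int_{\Re z=x}\e^{vz}\Phi(z)\dd z$ is continuous
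and does not depend on $x>0$, and $\Phi(z)=\int_0^\infty\e^{-vz}h(v)\dd v$ for $\Re z>0$.
\end{theorem}

Finally, Stirling's formula $\Gamma(z)\sim\sqrt{2\pi}\,z^{z-1/2}\e^{-z}$ and the estimate
$\psi(z)=\log z+O(1/|z|)$ hold uniformly as $|z|\to\infty$ in $\Re z>0$. For $x>1$ and
$t\ge0$, the series $\Im\psi(x+\ii t)=\sum_{j\ge0}t/((x+j)^2+t^2)$ is nonincreasing in
$x$, and comparison with an integral gives
\begin{equation}\label{digamma}
 \arctan\frac tx\le\Im\psi(x+\ii t)\le\arctan\frac t{x-1}.
\end{equation}

\end{document}
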